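# Adapting to Gaussian Change Factors: Square-Root Regret under Disentanglement, Actuation or Tiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored non-stationary MDPs (FN-MDPs) explain a changing environment by latent change factors. We ask when an agent can learn to adapt to such factors from polynomially many episodes. We consider Gauss–Markov factors that are redrawn in each episode, and mechanisms that are linear in known nonlinear features, affine in the factors, and perturbed by unit Gaussian noise.

Suppose that the state components fall into known groups with independent factors. Every group but one is driven by a single scalar factor. The remaining group may have any number of entangled factors, provided that it is fully actuated by additive inputs or that the features read it only through a grid. We prove regret $\sqrt K$ over $K$ episodes, up to polynomial and logarithmic factors, against the best history-dependent policy. No observability, separation or mixing condition is needed. The guarantee is statistical, not computational.

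Some structure is necessary. With history-dependent features, twenty independent Gaussian factors that share children can force exponentially many episodes. Even with full actuation, learners that only run model-optimal policies can need exponentially many episodes.

## 1 Introduction

An agent exposed to a drifting wind, a changing load or a moving goal has to infer the current conditions while it acts. Many methods represent those conditions by one latent vector [2, 3]. Feng, Huang, Zhang and Magliacane [1] instead introduced FN-MDPs, in which separate change factors follow a Markov process and act on the state through a causal graph. They argued, with experimental support, that disentangling the changes makes adaptation more efficient. They left guarantees on adaptation as an open direction.

An FN-MDP is partially observed, and such problems can require exponentially many episodes [4]. Existing general guarantees assume that observations reveal the latent state [5], or are exponential in the number of latent contexts [6]. Neither applies to many continuous factors, some of which may be invisible for long stretches.

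Gaussianity does not remove the difficulty, because the state decides how the factors are measured next. For independent standard normals $\theta,\xi_1,\xi_2$, the variables $s_1=\theta+\xi_1$ and $s_2=\theta-s_1/2+\xi_2$ are independent. Feedback has erased all evidence of a persistent factor. We show that this effect can hide a combination lock, and we give three structural conditions that prevent it.

All our results concern the episodic, feature-based model of Section 2. The contributions are:

- **Square-root regret.** Given a known grouping of the state components, Gaussian factors that are disentangled, actuated or tiled allow regret $\mathrm{poly}\cdot\sqrt K$ against the optimal adaptive policy (Theorem 1). The bound does not depend on the speed of the factors. In the last two cases it also does not depend on their number or on the graph among them.
- **An exponential cost of entanglement.** Arbitrarily many independent Gaussian factors are learnable when each state component has one known latent parent. Twenty are not when a component may have several, with features that use the history (Theorem 2a).
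- **An exponential benefit of action noise.** On some actuated problems, optimism and posterior sampling with exact planning need exponentially many episodes (Theorem 2b). Adding Gaussian action noise to about $\sqrt K$ episodes repairs optimism.

## 2 Gaussian Factored Non-stationary MDPs

An episode has $H$ steps. At step $t$ the agent chooses an action $a_t$ and, if actuators are present, a real input vector $u_t$. It then observes $s_t\in\mathbb R^d$. We write $N=dH$.

**Definition 1.** Fix $B\ge2$ and known measurable features $\phi_t=\phi_t(s_{<t},a_{\le t})\in\mathbb R^D$ with $\|\phi_t\|\le1$. A *Gaussian FN-MDP* is the process

$$s_{i,t}=\phi_t^\top w_{i,t}+[G_t(\phi_t)u_t]_i+\xi_{i,t},\qquad w_{i,t}=f_{i,t}+F_{i,t}\theta_t,\tag{1}$$

$$\theta_t=A_t\theta_{t-1}+\epsilon_t,\qquad\theta_0=0.\tag{2}$$

The $\xi_{i,t}$ are standard normal, the $\epsilon_t$ are centered Gaussian vectors, and all are independent. The map $G_t$ is linear. We require

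$$\|f_{i,t}\|\le B,\qquad \|\mathrm{Cov}(w_{i,t})\|\le B^2,\qquad \|G_t(\phi)\|\le B\|\phi\|.$$

The change factors $\theta_t$ are never observed. Their dimension, the covariances of the $\epsilon_t$, and $f,F,G,A$ are unknown.

The zero patterns of $F$ and $A$ are the masks $C^{\theta\to s}$ and $C^{\theta\to\theta}$ of [1]. Factors may drift, stay constant, or be redrawn at fixed steps. They may multiply nonlinear functions of the state and of $a_t$.

The graph among observed variables may be unknown, since $\phi$ can list local basis functions for all small parent sets. Dependence of $\phi$ on the history allows additional state variables with known noiseless updates.

**Learning problem.** An episode earns a known measurable reward $R(s,a,u)\in[0,1]$. An unknown, changing reward signal can be included as a state component. A policy maps past states to $(a_t,u_t)$ with $\|u_t\|\le B$. Let $V^\pi(P)$ be its expected reward in model $P$, and let $V^*(P)=\sup_\pi V^\pi(P)$. Randomization does not raise this value, so we take policies to be deterministic.

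The benchmark knows the model but not $\theta$, so it infers the factors and acts to gather information optimally. The learner plays $K\ge3$ episodes, each with a fresh draw of (2). It may randomize, and its exploration noise may take $u_t$ outside the ball. Its regret is

$$\mathrm{Reg}_K=KV^*(P)-\mathbb E\sum_{k\le K}R_k .$$

**Definition 2 (Admissible structure).** The components $1,\dots,d$ are partitioned into groups $I_0,I_1,I_2,\dots$, and the coefficient processes $w$ of different groups are independent.

Each group $I_j$ with $j\ge1$ is **disentangled**: its coefficients depend on a single scalar Gauss–Markov factor, and $u$ does not enter its mechanisms.

The group $I_0$ has arbitrary factors. It is empty or has one of two types.

- **Actuated:** $u_t\in\mathbb R^{I_0}$, and the $I_0\times I_0$ matrix $G_t(\phi_t)$ has smallest singular value at least $1/B$ for every history.
- **Tiled:** there is no input $u$, and the features depend on $s_{i,t}$, $i\in I_0$, only through $\lfloor Bs_{i,t}\rfloor$.

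The groups may still interact through the features and the reward, so the control problem does not decompose.

**Theorem 1 (Square-root regret).** *There is an absolute constant $c$ with the following property. Given $K,B,\phi,R$, the partition and the type of $I_0$, Algorithm 1 satisfies*

$$\mathrm{Reg}_K\le(dHDB\log K)^c\sqrt K$$

*on every Gaussian FN-MDP with that admissible structure.*

If $I_0$ contains every component, nothing about the latent graph has to be known. The exponent of $K$ is optimal, because the model contains two-armed bandits. All proofs are in Appendix A.

## 3 Comparing Generative Processes

The parameters need not be identifiable, so we compare models through their predictions. Throughout, $C\ge1$ denotes a quantity bounded by $(NDB\log K)^{O(1)}$, which may change from line to line. The true model is $P$. A competing model with the same admissible structure is $Q$, and its quantities carry primes.

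**Path laws.** Fix a policy $\pi$ and list the observed scalars in time order as $s=(s_1,\dots,s_N)$. The path $s$ determines all features and inputs. Let $\mu(s)$ and $\Sigma(s)$ be the mean and covariance that (1) would have with those features and inputs held fixed. Writing the path density given $w$ and integrating out $w$ shows that the path law $P^\pi$ has density

$$\mathcal N\big(s;\mu(s),\Sigma(s)\big).\tag{3}$$

This law is generally not Gaussian. However, (3) also holds for every prefix, and the first $n$ entries of $\mu$ and the leading $n\times n$ block of $\Sigma$ depend only on $s_{<n}$. Hence $s_n$ given $s_{<n}$ is normal, with mean and variance

$$p_n=\mu_n+\Sigma_{n,<n}\Sigma_{<n}^{-1}(s-\mu)_{<n},\qquad v_n=\Sigma_{nn}-\Sigma_{n,<n}\Sigma_{<n}^{-1}\Sigma_{<n,n}.\tag{4}$$

The matrix $\Sigma$ is block diagonal over the groups, and

$$\|\mu\|_\infty\le2B^2,\qquad I\preceq\Sigma\preceq(1+NB^2)I.\tag{5}$$

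Since $|s_n|\le\|w_n\|+B^2+|\xi_n|$, there is a box $\mathcal X=[-L,L]^N$ with $L\le C$ whose complement has probability at most $1/(NK^3)$ under every model and policy.

Put $e_n=|p_n'-p_n|+|v_n'-v_n|$. We call a function of $(Q,\pi,s)$ *separable* if it equals $\sum_{l\le C}x_l(Q)\psi_l(\pi,s)$, with $|x_l|\le C$ and with $|\psi_l|\le C$ on $\mathcal X$. The representation may depend on $P$. Sums of $C$ separable functions are separable, as are products of a bounded number of them.

Separable errors can be controlled by a dimension argument. The obstacle is the matrix inverse in (4).

**Disentangled groups.** We run the Kalman filter of $Q$, but feed it the predictions of $P$ in place of its own. For a scalar factor, this removes the inverse and loses no information.

**Proposition 1 (Separable residuals).** *For each disentangled group there are residuals $r_n\in\mathbb R^2$ with separable entries such that, on $\mathcal X$,*

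$$C^{-1}\sum_n e_n\le\sum_n\|r_n\|_1\le C\sum_n e_n,$$

*where the sums run over the group.*

**Probing the entangled group.** A *probing episode* for $\pi$ creates variation that the features do not see.

- In the actuated case, set $\eta=1/(B\sqrt N)$. Follow $\pi$, but add independent noise $\zeta_t\sim\mathcal N(0,\eta^2I)$ to each input. Record $(s,\zeta)$.
- In the tiled case, refine the grid to a width $h\ge1/C$, fixed in Appendix A.3. Form $\hat s_t$ from $s_t$ by redrawing each $I_0$ component uniformly within its fine cell. Give $\hat s$ to $\pi$ in place of $s$. Record $(\hat s,s)$.

If $I_0$ is empty, a probing episode is an ordinary one. Write $\tilde P^\pi$ for the law of the record. Let $\Delta(s)=(\mu_0'-\mu_0,\Sigma_0'-\Sigma_0)$ be the difference between the $I_0$ blocks, with the Euclidean norm. We use $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 2 (Probing reveals the path covariance).**

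$$\mathbb E_{P^\pi}\big[1_{\mathcal X}\|\Delta\|^2\big]\le C\,\mathrm{Hel}^2(\tilde P^\pi,\tilde Q^\pi).$$

In the actuated case the idea is to infer the agent's own noise from the completed path. Conditioning on the whole path freezes every feature. The posterior of $\zeta$ is then exactly Gaussian, and it encodes $\mu_0$ and $\Sigma_0$.

**Proposition 3 (Two-sided certificate).** *There are vectors $x(Q)$, of dimension and norm at most $C$, and seminorms $|\cdot|_\pi\le C\|\cdot\|$, such that for all $Q$ and $\pi$,*

$$\mathrm{TV}(P^\pi,Q^\pi)\le C|x(Q)|_\pi+K^{-3},\tag{6}$$

$$|x(Q)|_\pi\le C\,\mathrm{TV}(P^\pi,Q^\pi)+C\,\mathrm{Hel}^2(\tilde P^\pi,\tilde Q^\pi).\tag{7}$$

The last distance in (7) is squared. Ordinary episodes control the first-order prediction error, and probes are needed only for the second-order remainder. This is why about $\sqrt K$ probes suffice.

## 4 Online Estimation and Optimistic Planning with Probes

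Let $\mathcal M$ be the finite net of admissible models constructed in Appendix A.5. It satisfies $\log|\mathcal M|\le C$. For each $Q\in\mathcal M$, fix a policy $\pi_Q$ with $V^{\pi_Q}(Q)\ge V^*(Q)-1/K$. Set $\beta=2\log(K|\mathcal M|)$ and $\rho=1/(2\sqrt K)$.

**Algorithm 1.** In each episode $k=1,\dots,K$:

1. Keep the models in $\mathcal M$ whose log-likelihood on the earlier records is within $\beta$ of the maximum.
2. Among these, choose $Q_k$ with the largest $V^*(Q_k)$, and put $\pi_k=\pi_{Q_k}$.
3. With probability $\rho$, run a probing episode for $\pi_k$. Otherwise run $\pi_k$.

Steps 1 and 2 are the optimistic maximum likelihood method of Liu et al. [5]. The likelihood test and (7) make $x(Q_k)$ small in the seminorms of the earlier policies. In polynomial dimension, such a vector can only rarely be large in the seminorm of the new policy. Inequality (6) then bounds the regret.

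## 5 Lower Bounds

**Theorem 2 (Exponential barriers).** *Let $n$ be a sufficiently large power of two, and let $K\le2^{n-1}$. Each part below concerns a family of $2^n$ models with two actions, common features and a common reward. The stated regret is incurred on some member of the family.*

*(a) **Entanglement.** There are Gaussian FN-MDPs on which every learner has regret at least $K/100$. They have $d=5$, $D=O(1)$, $H=O(n^3)$, $B=n^{O(1)}$, no inputs, history-dependent features, and twenty mutually independent scalar factors. One may instead use $O(n^2)$ independent factors that are constant within each episode.*

*(b) **No action noise.** There are fully actuated Gaussian FN-MDPs of the same size on which a learner has regret at least $K/200$ if every policy it runs is optimal for some Gaussian FN-MDP with these features and this reward.*

*(c) **Non-Gaussian factors.** If (2) is replaced by a Markov chain on three binary factors, every learner can be forced to have regret at least $K/8$. This holds with $d=1$, $D=2$, $H=n+1$, $B=n$, full actuation, and features that ignore the state.*

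In a conventional lock, a wrong action moves a hidden state. Here the agent cannot influence the factors, so part (a) stores the state of the lock in the *posterior covariance*.

Five latent variables are correlated with five reference variables. Each stage permutes this pairing according to one action, and a permutation program of Barrington [8] makes the final pairing nontrivial only for the correct key. The posterior means would expose the intermediate permutations. The environment therefore takes further measurements, with adaptively chosen gains, that drive those means exponentially close to zero.

Part (c) adapts the parity construction of Mossel and Roch [9].

## 6 Related Work

**Non-stationary and factored RL.** The model class and the question come from [1]. Regret bounds for fully observed factored MDPs are due to Osband and Van Roy [10]. Recent work on switching systems studies identifiability [11]. Theorem 1 does not need the parameters to be identifiable.

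**Partial observability.** Optimistic maximum likelihood and $\ell_1$ eluder arguments were developed for revealing POMDPs in [5]. Lemma 2 below is an inequality of that kind. For latent MDPs with $M$ static contexts, known upper and lower bounds are exponential in $M$ [6, 12]. Our contexts are continuous and change within the episode.

**Gaussian models and control.** Kakade et al. [13] prove square-root regret for nonlinear dynamics with fixed unknown feature coefficients. For finitely many bounded features and bounded rewards, Theorem 1 lets those coefficients be a hidden process of unknown law. Latent linear dynamics have been studied in bandits [14, 15] and with bilinear observations [16], and learned priors in meta-learning [17]. The difficulty we address is nonlinear feedback from the observed state to the measurement, which the agent cannot switch off.

Actuation is a form of the matched-uncertainty condition of adaptive control [18]. Input noise is known to give square-root regret in linear-quadratic control [19]. The posterior identity in Proposition 2 is related to Tweedie's formula, whose robustness to selection is emphasized by Efron [20].

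## 7 Conclusions, Limitations and Future Work

Within our Gaussian model, disentanglement can be the difference between polynomial and exponential sample complexity. This is a precise form of the hypothesis of [1]. Actuation or tiling removes the need for disentanglement, if the learner probes.

The results have several limits. The algorithm is not computationally efficient, and we have not optimized the polynomial. The partition and the noise scale are known, and the factors do not persist between episodes. In the actuated case the factors may multiply $a_t$ but not $u_t$.

The Gaussian lock uses noiseless memory in its features. We do not know whether a lock exists with Lipschitz features of the last noisy state alone. We also leave open groups with between two and nineteen factors that are neither actuated nor tiled.

## Appendix A. Proofs

### A.1 Preliminaries

We use three standard facts.

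**(F1)** For univariate Gaussians with variances in $[1/C,C]$, the total variation distance is within a factor $C$ of $\min\{1,|p-p'|+|v-v'|\}$, where $p,p'$ are the means and $v,v'$ the variances [7].

Now consider Gaussians in dimension at most $N$ whose means, covariances and inverse covariances are bounded by $C$. Projecting onto lines shows that their means and covariances differ by at most $C$ times their total variation distance.

**(F2)** We have $\mathrm{TV}\le\mathrm{Hel}$. For two joint laws of $(X,Y)$,

$$\mathbb E_{P_X}\mathrm{TV}(P_{Y|X},Q_{Y|X})\le2\,\mathrm{TV}(P,Q),\qquad\mathbb E_{P_X}\mathrm{Hel}^2(P_{Y|X},Q_{Y|X})\le4\,\mathrm{Hel}^2(P,Q).$$

Both follow from the triangle inequality through $P_XQ_{Y|X}$ and data processing.

**(F3)** The total variation distance between two sequence laws is at most the sum of the expected distances between their one-step conditionals.

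For fixed $s\in\mathcal X$, the map $(\mu,\Sigma)\mapsto(p_n,v_n)_n$ in (4) and its first two derivatives are bounded by $C$ on the convex set (5). This holds because every inverse that appears has norm at most one. Also $v_n\ge1$.

**Lemma 1.** *Let $E=\mathbb E_{P^\pi}[1_{\mathcal X}\sum_ne_n]$. Then $E/C\le\mathrm{TV}(P^\pi,Q^\pi)\le CE+K^{-3}$.*

*Proof.* On $\mathcal X$ we have $e_n\le C$. By (F1), the $n$th conditional distance is therefore within a factor $C$ of $e_n$. The lower bound follows from (F2). The upper bound follows from (F3), with the complement of $\mathcal X$ contributing at most $N/(NK^3)$. ∎

### A.2 Proof of Proposition 1

Number the observations of the group consecutively. Let $\vartheta_n$ be the group's factor under $Q$ at the time of observation $n$, scaled to unit variance. At a time when the factor has variance zero, use an independent standard normal with loading zero.

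Then $(\vartheta_n)$ is a Gauss–Markov chain. Put $\alpha_n=\mathbb E\,\vartheta_n\vartheta_{n+1}\in[-1,1]$ and $\alpha_0=0$. Under $Q$,

$$s_n=\mu_n'+g_n\vartheta_n+\xi_n.$$

Here $\mu'_n$ and $g_n$ are linear in the current feature vector, with coefficients of norm at most $B$. Both are therefore separable.

Define

$$O_n(m,q)=(\mu_n'+g_nm,\ 1+g_n^2q),$$

$$U_n(m,q;p,v)=\Big(\alpha_n\big(m+g_nq\,\tfrac{s_n-p}{v}\big),\ \alpha_n^2\tfrac qv+1-\alpha_n^2\Big).$$

The Kalman filter of $Q$ starts from $(m_1,q_1)=(0,1)$ and obeys

$$(p_n',v_n')=O_n(m_n,q_n),\qquad(m_{n+1},q_{n+1})=U_n(m_n,q_n;p_n',v_n').$$

From the same starting point, define

$$(\tilde m_{n+1},\tilde q_{n+1})=U_n(\tilde m_n,\tilde q_n;p_n,v_n),\qquad r_n=O_n(\tilde m_n,\tilde q_n)-(p_n,v_n).$$

*Separability.* Unrolling the recursion gives

$$\tilde q_n=\sum_{k\le n}\Big[(1-\alpha_{k-1}^2)\prod_{k\le l<n}\alpha_l^2\Big]\prod_{k\le l<n}v_l^{-1},\qquad\tilde m_n=\sum_{k<n}\Big[\prod_{k\le l<n}\alpha_l\Big]g_k\tilde q_k\frac{s_k-p_k}{v_k}.$$

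The bracketed terms depend only on $Q$ and lie in $[-1,1]$. The products of the $v_l^{-1}$ lie in $(0,1]$. Neither they nor the terms $(s_k-p_k)/v_k$ depend on $Q$. Hence $\tilde q_n$, $\tilde m_n$ and $r_n$ are separable.

*Comparison.* On $\mathcal X$ we have $q_n,\tilde q_n\in[0,1]$ and $|m_n|,|\tilde m_n|\le C$. Put $\delta_n^q=|q_n-\tilde q_n|$ and $\delta_n^m=|m_n-\tilde m_n|$. We claim that

$$\delta^q_{n+1}\le\delta^q_n+Cy_n,\qquad\delta^m_{n+1}\le\delta^m_n+C\delta^q_n+Cy_n\tag{8}$$

holds both for $y_n=e_n$ and for $y_n=\|r_n\|_1$.

For fixed $(p,v)$ with $v\ge1$, the second component of $U_n$ is $1$-Lipschitz in $q$ and does not involve $m$. The first component is $1$-Lipschitz in $m$ and $C$-Lipschitz in $q$. Moreover, $U_n$ is $C$-Lipschitz in $(p,v)$ on the relevant bounded range. This proves (8) for $y_n=e_n$.

The closed-loop map is

$$U_n(m,q;O_n(m,q))=\Big(\alpha_n\frac{m+g_nq(s_n-\mu_n')}{1+g_n^2q},\ \frac{\alpha_n^2q}{1+g_n^2q}+1-\alpha_n^2\Big).$$

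It has the same Lipschitz properties in $(m,q)$. The Kalman filter follows it exactly, and $(\tilde m,\tilde q)$ follows it with error at most $C\|r_n\|_1$ at step $n$. This proves (8) for $y_n=\|r_n\|_1$.

Summing the first inequality of (8), and then the second, gives $\delta^q_n+\delta^m_n\le C\sum_ky_k$ for either choice of $y$. Finally,

$$r_n-(p_n'-p_n,\ v_n'-v_n)=O_n(\tilde m_n,\tilde q_n)-O_n(m_n,q_n).$$

Thus $\big|\|r_n\|_1-e_n\big|\le C\sum_ky_k$. The two choices of $y$ give the two inequalities of the proposition. ∎

### A.3 Proof of Proposition 2

Write $\mathsf h=\mathrm{Hel}(\tilde P^\pi,\tilde Q^\pi)$, and write $\tilde{\mathbb E}$ for expectation under $\tilde P^\pi$.

**Actuated case.** Let $\mathbf G(s)$ be the block diagonal matrix formed from the square matrices $G_t=G_t(\phi_t)$. As in (3), the record has density

$$\mathcal N(\zeta;0,\eta^2I)\,\mathcal N\big(s;\mu(s)+\mathbf G(s)\zeta,\Sigma(s)\big),\tag{9}$$

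where the shift acts on the $I_0$ coordinates.

*Step 1: the gains.* Given $(s_{<t},\zeta_{\le t})$, the vector $s_t$ is Gaussian with covariance between $I$ and $CI$. Its mean is $G_t\zeta_t$ plus a term that does not depend on $\zeta_t$.

Project onto a top left singular vector of $G_t'-G_t$. The projected means differ by $b+\eta\|G_t'-G_t\|Z$, where $b$ is determined by $(s_{<t},\zeta_{<t})$ and $Z$ is conditionally standard normal. With conditional probability at least $\Pr(Z\ge1)>1/7$, this has absolute value at least $\eta\|G'_t-G_t\|$. By (F1) and (F2), and after summing over $t$,

$$\tilde{\mathbb E}\|\mathbf G'-\mathbf G\|^2\le C\mathsf h^2.$$

*Step 2: the posterior of the noise.* Let $s^0$ be the $I_0$ part of the path. By (9), $\zeta$ given $s$ is Gaussian with precision $\Lambda$ and mean $\Lambda^{-1}z$, where

$$\Lambda=\eta^{-2}I+\mathbf G^\top\Sigma_0^{-1}\mathbf G,\qquad z=\mathbf G^\top\Sigma_0^{-1}(s^0-\mu_0).$$

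On $\mathcal X$ these quantities and $\Lambda^{-1}$ are bounded by $C$. By (F1) and (F2),

$$\tilde{\mathbb E}\big[1_{\mathcal X}(\|\Lambda'-\Lambda\|^2+\|z'-z\|^2)\big]\le C\mathsf h^2.$$

We can solve for the path parameters:

$$\Sigma_0=\mathbf G(\Lambda-\eta^{-2}I)^{-1}\mathbf G^\top,\qquad\mu_0=s^0-\Sigma_0\mathbf G^{-\top}z.$$

Every matrix and inverse here has norm at most $C$ in both models. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ therefore gives $\tilde{\mathbb E}[1_{\mathcal X}\|\Delta\|^2]\le C\mathsf h^2$.

*Step 3: change of measure.* Condition on $w$ and $s_{<t}$, and integrate out $\zeta_t$. Probing leaves the mean of $s_t$ unchanged. It replaces the covariance $I$ by a matrix between $I$ and $(1+1/N)I$. Hence the ordinary path density is pointwise at most $(1+1/N)^{N/2}<2$ times the probing path density. This proves the claim.

**Tiled case.** The paths $s$ and $\hat s$ agree outside $I_0$ and lie in the same cells, so they yield the same features. The record has density

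$$h^{-H|I_0|}\,\mathcal N\big(s;\mu(\hat s),\Sigma(\hat s)\big),$$

where $s^0$ ranges over the fine cube containing $\hat s^0$.

For $\hat s\in\mathcal X$, the gradient of the log-density in $s^0$ is at most $C$ on this cube, uniformly over models and over $h\le1$. Choose $h\ge1/C$, with $1/(Bh)$ an integer, small enough that the density varies by a factor of at most two on the cube.

This has two consequences on $\mathcal X$. The density of $\hat s$ is at least half of the density (3). Also, the conditional densities $\varrho,\varrho'$ of $s^0$ given $\hat s$, relative to the uniform law on the cube, lie in $[1/2,2]$. Therefore

$$\mathrm{Hel}^2(\varrho,\varrho')\ge\tfrac18\mathrm{Var}_{\rm unif}\log(\varrho/\varrho').$$

Let $o$ be the center of the cube, $y=s^0-o$, and $z=\Sigma_0^{-1}(o-\mu_0)$. Up to an additive constant,

$$\log(\varrho/\varrho')=(z'-z)^\top y+\tfrac12y^\top(\Sigma_0'^{-1}-\Sigma_0^{-1})y.$$

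Under the uniform law, the functions $y_i$, $y_i^2-h^2/12$ and $y_iy_j$ for $i<j$ are centered and orthogonal. Each has variance at least $h^4/180$. Hence

$$\|z'-z\|^2+\|\Sigma_0'^{-1}-\Sigma_0^{-1}\|^2\le C\,\mathrm{Hel}^2(\varrho,\varrho').$$

Since $\mu_0=o-\Sigma_0z$, the same bound holds for $\|\Delta(\hat s)\|^2$. Integrate over $\hat s\in\mathcal X$, then apply (F2) and the density comparison. ∎

### A.4 Proof of Proposition 3

For fixed $s$, let $\mathcal J$ be the derivative of the $I_0$ predictions (4) with respect to $(\mu_0,\Sigma_0)$, evaluated at the values for $P$. On $\mathcal X$, Taylor's theorem gives

$$\Big|\sum_{n\text{ in group }I_0}e_n-\|\mathcal J\Delta\|_1\Big|\le C\|\Delta\|^2.$$

The entries of $\Delta$ are separable, because $\mu$ and $\Sigma$ are affine in $(f,\mathrm{Cov}(w),G)$. So are the entries of $\mathcal J\Delta$, and so is $\|\Delta\|^2$.

Collect all the residuals of Proposition 1, the vector $\mathcal J\Delta$ and the number $\|\Delta\|^2$ into one vector. By separability it equals $\Psi^\pi(s)x(Q)$, with all dimensions and entries bounded by $C$ on $\mathcal X$. Define

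$$|x|_\pi=\mathbb E_{P^\pi}\big[1_{\mathcal X}\|\Psi^\pi(s)x\|_1\big].$$

On $\mathcal X$, Proposition 1 and the Taylor bound give

$$C^{-1}\sum_ne_n\le\|\Psi^\pi(s)x(Q)\|_1\le C\sum_ne_n+C\|\Delta\|^2.$$

Take expectations, and apply Lemma 1 and Proposition 2. ∎

### A.5 Proof of Theorem 1

**Lemma 2.** *Let $|\cdot|_1,\dots,|\cdot|_K$ be seminorms on $\mathbb R^m$, each at most $\Lambda\|\cdot\|$. Suppose that $\|x_k\|\le X$ and $\sum_{j<k}|x_k|_j\le\Gamma$ for every $k$. Then*

$$\sum_{k\le K}\min\{1,|x_k|_k\}\le12m(1+\Gamma)\log(1+K\Lambda X).$$

*Proof.* Put $S_k(x)=\|x\|/X+\sum_{j<k}|x|_j$ and $Z_k=\int e^{-S_k(x)}dx$. Let $\nu_k$ be the law with density $e^{-S_k}/Z_k$. Set $y=x_k/(1+\Gamma)$ and $t_k=|y|_k$, so that $S_k(y)\le1$.

Let $E=\{x:|x|_k\ge t_k/2\}$. Translation by $y$ maps the complement of $E$ into $E$, and it changes the density by a factor of at most $e$. Hence $\nu_k(E)\ge1/(1+e)\ge1/4$. It follows that

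$$Z_{k+1}/Z_k=\mathbb E_{\nu_k}e^{-|x|_k}\le1-\tfrac14(1-e^{-t_k/2})\le e^{-\min\{1,t_k\}/12}.$$

On the other hand, $S_{K+1}\le(1+K\Lambda X)S_1$ gives $Z_{K+1}\ge(1+K\Lambda X)^{-m}Z_1$. Take logarithms and use $\min\{1,|x_k|_k\}\le(1+\Gamma)\min\{1,t_k\}$. ∎

**The net.** The law of a model is determined by $(f,\mathrm{Cov}(w),G)$. This vector has dimension and norm at most $C$, whatever the number of factors.

By Lemma 1 and the derivative bound in A.1, two models at parameter distance $\varepsilon$ have episode laws within $C\varepsilon+K^{-3}$ in total variation under every policy. Given the learner's random numbers, a probing episode also follows a deterministic policy. Its inputs are bounded by $C$ except with probability $K^{-3}$. The same argument, with a larger box, gives the bound $C\varepsilon+2K^{-3}$ for probing episodes.

Let $\mathcal M$ be a maximal $1/(CK^2)$-separated subset of the admissible models. A volume bound gives $\log|\mathcal M|\le C$. Replacing $P$ by a nearest net point changes the law of the whole interaction by $O(1/K)$ and changes $V^*$ by $O(K^{-2})$. The regret changes by $O(1)$. We may therefore assume that $P\in\mathcal M$.

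**The confidence sets.** Let $\mathcal L_k(Q)$ be the log-likelihood of the records before episode $k$, and put

$$\mathsf h_j^2(Q)=(1-\rho)\,\mathrm{Hel}^2(P^{\pi_j},Q^{\pi_j})+\rho\,\mathrm{Hel}^2(\tilde P^{\pi_j},\tilde Q^{\pi_j}).$$

The square root of the likelihood ratio in episode $j$ has conditional mean $1-\mathsf h_j^2(Q)/2$. Hence

$$\exp\Big(\tfrac12\Big[\mathcal L_k(Q)-\mathcal L_k(P)+\sum_{j<k}\mathsf h_j^2(Q)\Big]\Big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/K$ the square bracket is at most $\beta$ for all $k$ and all $Q\in\mathcal M$.

On this event $P$ is always kept, and $\sum_{j<k}\mathsf h_j^2(Q_k)\le2\beta$.

**The regret.** On the same event, (7) and the Cauchy–Schwarz inequality give

$$\sum_{j<k}|x(Q_k)|_{\pi_j}\le C\big(\sqrt{4\beta K}+2\beta/\rho\big)\le C\sqrt K.$$

Lemma 2 and (6) then yield $\sum_k\mathrm{TV}(P^{\pi_k},Q_k^{\pi_k})\le C\sqrt K$. By optimism,

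$$V^*(P)\le V^*(Q_k)\le V^{\pi_k}(P)+\mathrm{TV}(P^{\pi_k},Q_k^{\pi_k})+1/K.$$

Probing episodes cost at most $\rho K$ in expectation, and the failure event costs at most $1$. The total is at most $C\sqrt K$. ∎

### A.6 Proof of Theorem 2

In this section $n$ is the key length. Models are indexed by a key $\kappa\in\{0,1\}^n$.

**Part (a).** During the first $n$ steps the features vanish, and the agent's actions form a word $a\in\{0,1\}^n$. Later actions have no effect.

*The permutation program.* Barrington's theorem [8] converts a fan-in-two circuit of depth $k$ into a width-five permutation program of length at most $4^k$. Apply it to the AND of $n$ bits. We obtain $\ell=n^2$ instructions, each of which reads one fixed bit and selects one of two permutations of $\{1,\dots,5\}$. Their composition is a 5-cycle if all bits equal one, and is the identity otherwise.

Run this program on the bits $1\{a_i=\kappa_i\}$. Let $\Pi_j$ be the $j$th selected permutation matrix, and let $\sigma_j$ be the composition of the first $j$ permutations. The positions read do not depend on $\kappa$. Set

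$$b=\ell^4,\qquad\lambda=\sqrt{\ell/(\ell+1)},\qquad\nu=1-1/\ell,\qquad\gamma=\lambda\nu,\qquad J=1024n.$$

Let $X^0,\dots,X^\ell,\omega^1,\dots,\omega^\ell$ be independent standard Gaussian vectors in $\mathbb R^5$, and put $Z^0=X^0$. Each stage $j=1,\dots,\ell$ has three parts.

*1. Transfer.* The next state is

$$y=bX^j-\sqrt\ell\,\Pi_jZ^{j-1}+\xi.$$

Define

$$U=\frac{bX^j-y}{\sqrt{\ell+1}}=\frac{\sqrt\ell\,\Pi_jZ^{j-1}-\xi}{\sqrt{\ell+1}}.\tag{10}$$

Put $\tau^2=(\ell+1)/(b^2+\ell+1)$. For each coordinate $i$, initialize $M_0=-\tau^2y_i/\sqrt{\ell+1}$ and $V_0=1-\tau^2$.

*2. Steering.* For $k=0,\dots,J-1$, coordinate $i$ of the next state is

$$o=g(U_i-M_k)+\xi,$$

with fresh noise. The gain $g\ge0$ and the updates are defined by

$$V_{k+1}=V_k-M_k^2/16,\qquad g^2=V_{k+1}^{-1}-V_k^{-1},\qquad M_{k+1}=M_k+gV_{k+1}o.$$

The system *halts* as soon as $V_k-M_k^2/16<\nu$ for some coordinate and some $0\le k\le J$. All features vanish from then on. If it does not halt, call the final values $M_i^j$ and $V_i^j$.

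*3. Normalization.* Without taking a step, define

$$Z^j_i=\frac{\nu}{V_i^j}(U_i-M_i^j)+\sqrt{1-\nu^2/V_i^j}\ \omega^j_i.$$

After stage $\ell$, the first two coordinates of one last state are

$$Y_1=\frac{-X^0_1+X^0_2+X^0_3+X^0_4+X^0_5}{\sqrt5}+\xi_1,\qquad Y_2=Z_1^\ell+\xi_2.$$

They are pure noise if the system has halted. The reward is $R=1\{Y_1Y_2>0\}$.

*The construction has the form (1)–(2).* The quantities $M,V,g$ and the halting time are functions of the observations that do not involve the key. By the first expression in (10), each $Z_i^j$ is affine in $(X_i^j,\omega_i^j)$, with coefficients that are such functions.

At a transfer step, take as features these fifteen coefficients, each multiplied by the indicators of the two values of the action being read. Add the indicator of not having halted. The key then enters only through $f$ and $F$. The other steps also need only $O(1)$ features.

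Before halting, $|M_k|\le4$, $V_k\ge\nu$, $g\le1$ and $|y_i|\le4(b^2+\ell+1)$. Thus all features are polynomially bounded, and rescaling them gives $B=n^{O(1)}$. The horizon is $n+\ell(J+1)+1$.

All the latent vectors can be held constant, which uses $O(n^2)$ factors. Alternatively, note that for $j\ge1$ the vector $X^j$ is needed only from transfer $j$ through the next transfer or the last step. Each $\omega^j$ is needed at one step. So we can use five factors for $X^0$, five for the odd $X^j$, five for the remaining even $X^j$, and five for the $\omega^j$, redrawing them at fixed times. These twenty scalar Gauss–Markov processes are independent.

*The posterior.* We claim the following, given any history through stage $j$ that has not halted. The five pairs $(X_i^0,Z^j_{\sigma_j(i)})$ are independent and Gaussian, $Z^j\sim\mathcal N(0,I)$, and

$$\begin{aligned}\mathrm{Cov}(X_i^0,Z^j_{\sigma_j(i)})&=\gamma^j,\\ \mathbb EX_i^0&=\sum_{l\le j}\lambda\gamma^{l-1}M^l_{\sigma_l(i)},\\ \mathrm{Var}\,X_i^0&=1-\sum_{l\le j}(\lambda\gamma^{l-1})^2\big(1-V^l_{\sigma_l(i)}\big).\end{aligned}\tag{11}$$

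This holds for $j=0$. Assume it for $j-1$, and condition on the history before stage $j$. By the second expression in (10), $U\sim\mathcal N(0,I)$. Moreover, $X_i^0$ is the sum of its current mean, the term $\lambda\gamma^{j-1}U_{\sigma_j(i)}$, and a Gaussian remainder. The five remainders are independent of each other and of $U$.

The transfer observation is $y=bX^j-\sqrt{\ell+1}\,U$, where $X^j$ is independent of $(X^0,U)$. Thus every observation in the stage measures one coordinate of $U$ with independent noise. The recursion for $(M_k,V_k)$ is exactly the Gaussian posterior update for that coordinate, and the remainders are unaffected.

This gives the mean and variance in (11). The definition of $Z^j$ gives it mean zero and unit variance. Its covariance with the paired reference variable is $\lambda\gamma^{j-1}\nu=\gamma^j$. The claim follows.

The argument also shows that **all observations before the last step have a law that depends on neither $a$ nor $\kappa$.** In each stage they are generated from a standard Gaussian $U$ by a fixed rule.

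*Steering succeeds.* The increment $M_{k+1}-M_k$ is conditionally normal, with mean zero and variance $V_k-V_{k+1}=M_k^2/16$. Until halting, each coordinate can therefore be coupled to the process

$$M_{k+1}=M_k(1+\chi_k/4),\qquad M_0\sim\mathcal N(0,\tau^2),$$

where the $\chi_k$ are independent standard normals and $\tau\le\ell^{-3}$.

For every real $x$,

$$|1+x|^{1/2}\le1+x/2-x^2/8+x^3/16+x^4/2.$$

For $x\ge-1$ this follows from Taylor's theorem. For $x=-t<-1$, use $\sqrt{t-1}\le t/2$ and $t-1+t^2/8+t^3/16\le7t^4/16$. Taking $x=\chi/4$ gives $\mathbb E|1+\chi/4|^{1/2}\le1-1/512$. Hence

$$\mathbb E\sum_k|M_k|^{1/2}\le512\,\ell^{-3/2},\qquad\mathbb E|M_J|^{1/2}\le4^{-n}.\tag{12}$$

If $\sum_k|M_k|^{1/2}\le\ell^{-1/4}$, then $\sum_kM_k^2\le1/\ell$. In that case $V_k-M_k^2/16\ge1-\tau^2-1/(16\ell)\ge\nu$ throughout. By Markov's inequality and a union bound over the $5\ell$ processes, the system halts with probability at most $2560\,\ell^{-1/4}=o(1)$.

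*The last step.* Given a history that has not halted, $(Y_1,Y_2)$ is Gaussian with covariance at least $I$. By (11):

- $Y_2$ has mean $0$ and variance $2$.
- $Y_1$ has variance $1+\frac15\sum_i\mathrm{Var}\,X_i^0\in[1,2]$. Summing over $i$ removes the permutations, so this variance does not depend on the key.
- The covariance is $-\gamma^\ell/\sqrt5$ if $a\ne\kappa$, and $+\gamma^\ell/\sqrt5$ if $a=\kappa$.
- $|\mathbb EY_1|\le\sum_{j,i}|M_i^j|$.

Define the *ideal* system by replacing this conditional mean of $Y_1$ with zero. By (12) and $\min\{1,x\}\le\sqrt x$, the real and ideal episode laws differ by at most $5\ell\,4^{-n}$ in total variation.

We have $\gamma^\ell\to e^{-3/2}>1/5$, so for large $n$ the final correlation has absolute value at least $1/23$. Centered jointly Gaussian variables with correlation $r$ have the same sign with probability $\frac12+\frac1\pi\arcsin r$. For large $n$, the word $\kappa$ therefore earns at least $1/40$ more than any other word in the ideal system.

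*Guessing the key.* In the ideal system, all episodes with a wrong word have the same observation law. Until the key is entered, the interaction thus coincides with one in which every word is treated as wrong. That interaction does not involve $\kappa$.

For uniformly random $\kappa$, the key is entered within $K$ episodes with probability at most $K2^{-n}\le1/2$. The average ideal regret is therefore at least $K/80$. The real and ideal interactions differ by at most $5\ell K4^{-n}=o(1)$ in total variation. Hence some key has real regret at least $K/100$. ∎

**Part (b).** Add a constant feature and inputs with $G_t(\phi_t)=I$. The family is now admissible, with all five components actuated. Replace the reward by

$$\tfrac12(1+R)\cdot1\{u_t=0\text{ for all }t\}.$$

In any model, a policy that uses a nonzero input with positive probability is strictly improved by switching to zero inputs from the first such time. The densities (3) are everywhere positive, so all models have the same null sets. A policy that is optimal for some model therefore uses no input, almost surely, in the true model. The learner faces the problem of part (a) with reward differences halved. ∎

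**Part (c).** Let $\chi_t,\chi_t'$ be independent uniform signs, and let $z_1=1$ and $z_{t+1}=z_t\chi_t$. For $t\le n$, put

$$s_t=u_t+\xi_t+B\cdot\begin{cases}\chi_t&\text{if }a_t=\kappa_t,\\ \chi'_t&\text{otherwise.}\end{cases}$$

Put $s_{n+1}=u_{n+1}+Bz_{n+1}+\xi_{n+1}$. The features are the two action indicators. The reward is $1\{\prod_{t\le n+1}(s_t-u_t)>0\}$.

Under every policy, the first $n$ residuals $s_t-u_t$ are independent with a fixed law. If any action is wrong, some $\chi_t$ is never observed, so $z_{n+1}$ is uniform given the history. The episode then has a law that does not depend on the key, and its expected reward is $1/2$.

The correct word earns at least $1-(n+1)e^{-B^2/2}\ge3/4$ when $B=n$. The guessing argument of part (a) gives regret at least $K/8$. ∎
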